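\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\Kc}{\mathsf{K}_{\mathsf{c}}}
\newcommand{\Copt}{\mathsf{C}^{\star}}
\newcommand{\Cint}{\mathsf{C}^{\star}_{\mathrm{int}}}
\newcommand{\Ccnt}{\mathsf{C}_{\mathrm{cnt}}}
\newcommand{\Cthr}{\mathsf{C}_{\mathrm{thr}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
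\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Linear Coding for Random Linearly Separable Tasks under Arbitrary Data Assignment: The Exact Fractional Cost, and the Integer Cost within a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed linearly separable computation, a master recovers $\Kc$ linear combinations of $\Ksf$ messages from $\Nsf$ workers, each of which can compute only the messages of the datasets it stores. For an arbitrary given data assignment, Zhang, Wan, Cheng, Shao and Caire bounded the tradeoff between $\Kc$ and the communication cost per worker. Their bounds meet only in special cases. We work in their model: coding is linear, all workers respond, and the task coefficients are i.i.d.\ uniform over a large finite field (here of any fixed characteristic), also across the pieces when messages are split. For fractional costs, we determine the optimal tradeoff for every assignment. It is given by a min--max formula over subspace arrangements. For integer $\Kc$, it can be approached within $\epsilon$ using $O(\Ksf^2/\epsilon^3)$ pieces per message, and evaluated to that accuracy in randomized polynomial time. For both integer and fractional costs, we give an explicit counting converse and an explicit scheme that are within a factor of two of each other for every assignment. If any two workers share at most $\lambda$ datasets, the counting converse is within an additive $\lambda$ of the optimal fractional cost, and it is exact under an explicit condition. Each of the two earlier bounds can be off by an unbounded factor.
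\end{abstract}

\section{Introduction}
When a computation is spread over many machines, returning the partial results is often the dominant cost. Coding can turn redundancy in the stored data into savings on this traffic, as in gradient coding~\cite{tandon} and distributed linear transforms~\cite{dutta}. Both are special cases of distributed linearly separable computation, formulated by Wan, Sun, Ji and Caire~\cite{wan}. There, each of $\Ksf$ datasets yields one message, each of $\Nsf$ workers stores some datasets in uncoded form, and a master wants $\Kc$ linear combinations of the messages.

\subsection{Overview of distributed linearly separable computation}
Earlier work can be grouped by what is given to the code designer.
\begin{itemize}
\item \emph{Designed assignment.} The cyclic assignment was analyzed in~\cite{wan,huang}. In~\cite{khalesi,nam1,nam2}, the assignment is optimized together with the code, as a sparse matrix factorization.

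\item \emph{Given assignment.} For $\Kc=1$, Jahani-Nezhad and Maddah-Ali~\cite{jahani} showed that the least replicated dataset determines the optimal linear cost. Cheng \emph{et al.}~\cite{cheng} treated several demands under a condition on the assignment. Zhang, Wan, Cheng, Shao and Caire~\cite{zhang} gave a converse and a scheme for random tasks that apply to every assignment and every $\Kc$, and left their gap open. A hierarchical secure variant appears in~\cite{hier}.

\item \emph{One task repeated over a block.} Xu and Ge~\cite{xuge} expressed the linear capacity as an optimization over block lengths and row spaces, and studied it for MDS tasks under cyclic assignments. Sun~\cite{sun1,sun2} studied the minimum sum rate when the users observe linear functions of common data. Remark~\ref{rem:model} explains how block repetition differs from the model of~\cite{zhang}.
\end{itemize}
To our knowledge, the bounds of~\cite{zhang} are still the best ones for general assignments in that model.

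\subsection{Main contributions}
We use the model of~\cite{zhang}, with linear coding, i.i.d.\ uniform task coefficients and no stragglers.
\begin{itemize}
\item {\bf Fractional communication costs.} We determine the optimal cost for every assignment (Theorem~\ref{thm:exact}). Polynomially many pieces per message suffice to approach it, and it can be approximated in randomized polynomial time (Theorem~\ref{thm:finite}).

\item {\bf Integer and fractional communication costs.} We give a converse and a scheme, each described by a maximum-flow condition, that differ by a factor of at most two for every assignment (Theorem~\ref{thm:two}). Neither bound of~\cite{zhang} is within any constant factor of the optimum.

\item {\bf Small overlaps.} When any two workers share few datasets, the gap becomes additive. Under an explicit condition, the fractional gap vanishes (Theorem~\ref{thm:overlap}).
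\end{itemize}

Several ideas come from other areas. Lemma~\ref{lem:regular} is an instance of the principle that the asymptotic rank of a block linear system is governed by subspace obstructions~\cite{cb,iqs,fei}; we prove the case we need directly. The proof of Lemma~\ref{lem:descent} follows the regularity lemma of Ivanyos, Qiao and Subrahmanyam~\cite{iqs} and the size reduction of Derksen and Makam~\cite{dm}. This theory was extended to several mutually commuting sets of variables in~\cite{acm}, and applied to rigidity matrices in~\cite{vdt}. At unit cost, our counting converse is the sparsity count of Wang and Sitharam for pinned subspace-incidence systems~\cite{ws}. Counting converses for designed assignments appear in~\cite{khalesi,nam2}.

\subsection{Notation convention}
We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. The matrix $\bI_n$ is the $n\times n$ identity, and $\otimes$ is the Kronecker product. Subspaces consist of row vectors. For subspaces $Y_1,\ldots,Y_\Nsf$ and a nonempty set $\Tc\subseteq[\Nsf]$, we put $Y_\Tc=\bigcap_{n\in\Tc}Y_n$.

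We fix an arbitrary prime. All fields have this characteristic, and $\Fbar$ is the algebraic closure of the prime field. ``With high probability'' means with probability tending to $1$ as the field size $\asf$ grows, all dimensions being fixed.

\section{System Model and Related Results}
\subsection{Problem formulation}
Dataset $k\in[\Ksf]$ is stored by a nonempty set of workers $\Cc_k\subseteq[\Nsf]$, and worker $n$ stores the datasets in $\Sc_n=\{k:n\in\Cc_k\}$. Let
\[
r_k=|\Cc_k|,\qquad r=\min_k r_k,\qquad R=\max_k r_k,\qquad
\Qc(\Tc)=\{k:\Cc_k\subseteq\Tc\}.
\]
Thus $\Qc(\Tc)$ consists of the datasets stored only inside the set of workers $\Tc$.

The message of dataset $k$ is a long string over $\FF_\asf$. It is cut into $q$ pieces of equal length, which form the rows of a matrix $\bW_k$. The master wants the $\ell$ linear combinations of pieces $\sum_k\bF_k\bW_k$, where $\bF_k\in\FF_\asf^{\ell\times q}$. As in~\cite[Secs.~II and~VI]{zhang}, all entries of the task $\bF=[\bF_1,\ldots,\bF_\Ksf]$ are independent and uniform, and the code may depend on $\bF$.

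\emph{1) Computing phase:} Worker $n$ sends the $p$ combinations $\bX_n=\sum_{k\in\Sc_n}\bE_{n,k}\bW_k$, where $\bE_{n,k}\in\FF_\asf^{p\times q}$.

\emph{2) Decoding phase:} The master forms $\sum_n\bD_n\bX_n$, where $\bD_n\in\FF_\asf^{\ell\times p}$. The result is correct for all messages if and only if
\begin{equation}\label{eq:fact}
\bF_k=\sum_{n\in\Cc_k}\bD_n\bE_{n,k}\qquad\text{for all }k\in[\Ksf].
\end{equation}

{\bf Objective.} A triple $(\ell,p,q)$ of positive integers is \emph{feasible} if~\eqref{eq:fact} has a solution over $\FF_\asf$ with high probability. Its computable dimension is $\Kc=\ell/q$ and its communication cost is $\Csf=p/q$. Throughout, we fix a rational number $\Kc\in(0,\Ksf]$. The optimal fractional cost is
\[
\Copt=\inf\{p/q:\ (\ell,p,q)\text{ is feasible and }\ell/q=\Kc\}.
\]
For integer $\Kc$, the optimal integer cost $\Cint$ is the least $p$ for which $(\Kc,p,1)$ is feasible. In~\cite{zhang}, the same tradeoff is stated by maximizing $\Kc$ for a given $\Csf$, and $p/q$ is kept in lowest terms. We will see that the latter restriction does not change $\Copt$.

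\subsection{Review of related results}
Call a set of workers $\Tc$ \emph{overloaded} at cost $\Csf$ if $|\Qc(\Tc)|>\Csf|\Tc|$. The overloaded sets are the complements of the sets $\mathcal G$ in~\cite{zhang}, whose main results read as follows.

\begin{thm}[\cite{zhang}]\label{thm:old}
At cost $\Csf$, every scheme satisfies $\Kc\le\Csf|\Tc|$ for each overloaded set $\Tc$. Let $\mathcal I$ be the intersection of the overloaded sets, or $[\Nsf]$ if there are none. Then the dimension $\min\{\Csf\min_k|\mathcal I\cup\Cc_k|,\,\Ksf\}$ is achievable.
\end{thm}

\section{Main Results}
\subsection{Converse and achievable bounds}
An \emph{arrangement} $\Bc=(B_1,\ldots,B_\Nsf)$ is a list of subspaces of $\FF^d$, for some finite field $\FF$ and some $d\ge1$. Define
\begin{equation}\label{eq:Lambda}
\beta(\Bc)=\max_{n}\frac{\codim B_n}{d},\qquad
\Lambda(\Bc)=\max_{Y_1\subseteq B_1,\ldots,Y_\Nsf\subseteq B_\Nsf}
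\frac{\sum_{k}\dim Y_{\Cc_k}}{\sum_{n}\dim Y_n}.
\end{equation}
The second maximum is over subspaces that are not all zero, and $\Lambda(\Bc)=0$ if every $B_n$ is zero. One may think of $B_n$ as the combinations of demands that are decoded without worker $n$. For $d=1$ and $B_n=\FF$, we get the density $\Lambda(\Bc)=\max_\Tc|\Qc(\Tc)|/|\Tc|$.

\begin{thm}[Optimal fractional cost]\label{thm:exact}
For every data assignment and every rational $\Kc\in(0,\Ksf]$,
\begin{equation}\label{eq:exact}
\Copt=\inf_{\Bc}\ \max\{\Kc\,\beta(\Bc),\ \Lambda(\Bc)\},
\end{equation}
where the infimum is over all arrangements. The value of $\Copt$ is the same if only triples with $\gcd(p,q)=1$ are allowed.
\end{thm}

The two directions are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{example}
In the \emph{all-pairs assignment}, each pair of workers shares one dataset, which no other worker stores. Let $\Nsf=5$ and $\Kc=3$. Take five planes $B_n\subset\FF^3$, no three of which share a line. A subspace $Y_n\subseteq B_n$ contains at most $2\dim Y_n$ of the four lines $B_n\cap B_{n'}$. Each nonzero $Y_n\cap Y_{n'}$ is such a line and is counted at both $n$ and $n'$. Hence $\Lambda(\Bc)\le1$. Since $\beta(\Bc)=1/3$, we get $\Copt\le1$. Theorem~\ref{thm:old} with $|\Tc|=3$ gives equality.
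\end{example}

Although the dimension $d$ in~\eqref{eq:exact} is unbounded, the optimum can be evaluated efficiently.

\begin{thm}[Subpacketization and evaluation]\label{thm:finite}
Let $b$ be a positive integer such that $b\Kc$ is an integer. For every data assignment, some feasible triple with $\ell/q=\Kc$ and $q=b^3\Kc\Ksf$ has cost at most $\Copt+2/b$. A randomized algorithm, running in time polynomial in $\Nsf$, $\Ksf$ and $b$, outputs an interval of length $1/b$ that contains $\Copt$ with probability at least $2/3$.
\end{thm}

The remaining bounds are explicit and do not depend on the characteristic. Put
\[
\eta_k(\Csf)=\frac{(\Kc-r_k\Csf)^+}{\Kc-\Csf}\quad\text{for }0\le\Csf<\Kc,
\qquad \eta_k(\Csf)=0\quad\text{for }\Csf\ge\Kc.
\]
Let the \emph{counting bound} $\Ccnt$ and the \emph{threshold bound} $\Cthr$ be the least $\Csf\ge0$ satisfying, respectively,
\begin{align}
\sum_{k\in\Qc(\Tc)}\eta_k(\Csf)&\le\Csf|\Tc|\qquad\text{for all }\Tc\subseteq[\Nsf],\label{eq:cnt}\\
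\big|\{k\in\Qc(\Tc):r_k\Csf<\Kc\}\big|&\le\Csf|\Tc|\qquad\text{for all }\Tc\subseteq[\Nsf].\label{eq:thr}
\end{align}
The left-hand sides are nonincreasing and right-continuous in $\Csf$. So both minima exist, they lie in $(0,\Kc]$, and each condition persists for larger $\Csf$. For a given $\Csf$, each condition can be checked by one maximum-flow computation.

\begin{thm}[Optimality within a factor of two]\label{thm:two}
For every data assignment,
\[
\Ccnt\le\Copt\le\Cthr\le2\Ccnt.
\]
If $\Kc$ is an integer, then also
$\lceil\Ccnt\rceil\le\Cint\le\lceil\Cthr\rceil\le2\lceil\Ccnt\rceil$.
\end{thm}

\begin{thm}[Small overlaps]\label{thm:overlap}
Let $\lambda\ge1$ be an integer such that $|\Sc_n\cap\Sc_{n'}|\le\lambda$ for all $n\ne n'$.
\begin{enumerate}
\item[(a)] We have $\Copt\le\Ccnt+\lambda$.
\item[(b)] If $r\ge2$ and $(r-1)\Ccnt^2\ge\lambda(\Kc-\Ccnt)$, then $\Copt=\Ccnt$.
\item[(c)] If $\Kc$ is an integer, then $\Cint\le\lceil\Ccnt\rceil+(\lambda-1)(R-1)+2$.
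\end{enumerate}
\end{thm}

Suppose that every dataset has $r\ge2$ copies and all workers store equally many datasets. Then $|\Qc(\Tc)|\le|\Tc|\Ksf/\Nsf$, with equality for $\Tc=[\Nsf]$. Hence $\Ccnt$ is the smaller root of
\begin{equation}\label{eq:conic}
\Nsf\,\Csf(\Kc-\Csf)=\Ksf(\Kc-r\Csf).
\end{equation}
Wherever (b) applies, the optimal tradeoff follows this conic, whereas the bounds of Theorem~\ref{thm:old} are piecewise linear. For example, the all-pairs assignment with $\Nsf=11$ and $\Kc=10$ has $\Copt=10-5\sqrt2$.

\subsection{Comparison with benchmark schemes}
\emph{The example of~\cite{zhang}.} In Example~1 of that paper, at $\Csf=1$, Theorem~\ref{thm:old} achieves $\Kc=2$ and allows $\Kc\le3$. Only two datasets there have fewer than three copies, with $\Cc_1=\{3,4\}$ and $\Cc_4=\{5\}$. So~\eqref{eq:thr} holds for $\Kc=3$, and Theorem~\ref{thm:two} achieves the optimal dimension $3$ without splitting messages.

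\emph{The earlier scheme can lose an unbounded factor.} Let $\Kc=m\ge2$. Take one worker with a single private dataset, and two further groups of $m$ workers. Each group has its own $m^2$ datasets, stored by all its members. Condition~\eqref{eq:thr} holds at $\Csf=1$, so cost $1$ suffices. For $\Csf<m$, both groups are overloaded, so $\mathcal I=\emptyset$ and Theorem~\ref{thm:old} achieves only dimension $\Csf$. It therefore needs cost at least $m=(\Nsf-1)/2$.

\emph{The earlier converse can lose an unbounded factor.} Take the all-pairs assignment with $\Nsf=4m+1$ and $\Kc=3m$, where $m\ge2$. By~\eqref{eq:conic} and Theorem~\ref{thm:overlap},
\[
\Copt=m,\qquad m\le\Cint\le m+2.
\]
Every overloaded set has more than $2\Csf$ workers. Hence Theorem~\ref{thm:old} excludes no cost above $\sqrt{3m/2}$.

On some assignments, the scheme of~\cite{zhang} is better than $\Cthr$. For integer costs, one should use the better of the two.

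\begin{rem}[The task model matters]\label{rem:model}
For $q>1$, our converse uses the assumption of~\cite{zhang} that the coefficients of different pieces are independent. It does not extend to one task repeated on all pieces, as the following scheme shows.

Take the all-pairs assignment and $h^2$ demands $\sum_{n<n'}f^{ij}_{nn'}\bW_{nn'}$, where $i,j\in[h]$ and the coefficients are scalars. Identify $\FF_\asf^q$ with the exterior algebra on generators $e_{n'j}$, so that $q=2^{\Nsf h}$. Let $\bQ_{n'j}$ be multiplication by $e_{n'j}$. Let $\bP_{ni}$ be contraction with the functional $e_{n'j}\mapsto f^{ij}_{nn'}$, taken as $0$ for $n'\le n$. Then $\bP_{ni}\bQ_{n'j}+\bQ_{n'j}\bP_{ni}=f^{ij}_{nn'}\bI_q$. Worker $n$ sends
\[
\bX_{nj}=\sum_{n'>n}\bQ_{n'j}\bW_{nn'}\quad(j\in[h]),\qquad
\bX'_{ni}=\sum_{n'<n}\bP_{n'i}\bW_{n'n}\quad(i\in[h]).
\]
Demand $(i,j)$ equals $\sum_n(\bP_{ni}\bX_{nj}+\bQ_{nj}\bX'_{ni})$. A repeated task thus costs at most $2\lceil\sqrt{\Kc}\rceil$, whereas $\Copt=\Kc/3$ in the last example. A similar use of exponentially long blocks appears in amortized conditional disclosure of secrets~\cite{aarv}.
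\end{rem}

\section{Proof of Theorem~\ref{thm:exact}: Achievable Scheme}\label{sec:ach}
\subsection{General structure of the scheme}
For a triple $(\ell,p,q)$, let $\mu:\Fbar^P\to\Fbar^M$ be the quadratic map $(\bD,\bE)\mapsto\bF$ defined by~\eqref{eq:fact}. Here $M=\ell q\Ksf$, and $P$ is the total number of entries of the $\bD_n$ and $\bE_{n,k}$. Call a pair $(\bD,\bE)$ over $\Fbar$ \emph{regular} if the Jacobian of $\mu$ has rank $M$ there.

The differential of $\mu$ sends $(\dot\bD,\dot\bE)$ to the matrices $\sum_{n\in\Cc_k}(\bD_n\dot\bE_{n,k}+\dot\bD_n\bE_{n,k})$. A linear functional $\bF\mapsto\sum_k\operatorname{tr}(\bZ_k\bF_k)$, with $\bZ_k$ of size $q\times\ell$, vanishes on its image exactly when
\begin{equation}\label{eq:dual}
\bZ_k\bD_n=\mathbf 0\quad(k\in[\Ksf],\ n\in\Cc_k),\qquad
\sum_{k\in\Sc_n}\bE_{n,k}\bZ_k=\mathbf 0\quad(n\in[\Nsf]).
\end{equation}
So a pair is regular if and only if the linear system~\eqref{eq:dual} has only the zero solution.

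We do not solve~\eqref{eq:fact} by successive null-space computations. Instead, we build one regular pair from an arrangement. We then show that one extra transmission per worker makes almost every task solvable.

\begin{lem}\label{lem:regular}
Let $\Bc$ be an arrangement and let $\Csf>\max\{\Kc\beta(\Bc),\Lambda(\Bc)\}$ be rational. There is a positive integer $q_0$ such that $(q\Kc,q\Csf,q)$ has a regular pair for every sufficiently large multiple $q$ of $q_0$.
\end{lem}

\begin{lem}\label{lem:plusone}
If $(\ell,p,q)$ has a regular pair, then $(\ell,p+1,q)$ is feasible.
\end{lem}

Suppose that $(\bD,\bE)$ is regular for $(\ell,p,q)$. For every $g\ge1$, the matrices $\bI_g\otimes\bD_n$ and $\bI_g\otimes\bE_{n,k}$ form a regular pair for $(g\ell,gp,gq)$, because~\eqref{eq:dual} splits into $g^2$ copies of the original system. By Lemma~\ref{lem:plusone}, $(g\ell,gp+1,gq)$ is feasible. If $q$ divides $g$, then $\gcd(gp+1,gq)=1$. Letting $g$ grow through such values, we obtain
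\begin{equation}\label{eq:regimplies}
(q\Kc,p,q)\text{ has a regular pair}\quad\Longrightarrow\quad\Copt\le p/q,
\end{equation}
even if only costs in lowest terms are allowed. Together with Lemma~\ref{lem:regular}, this proves ``$\le$'' in~\eqref{eq:exact}.

\subsection{Proof of Lemma~\ref{lem:regular}}
Let $\Bc$ lie in $\FF^d$. Choose $q_0$ such that $q_0\Csf$ and $q_0\Kc/d$ are integers. For a multiple $q$ of $q_0$, put $p=q\Csf$ and $\ell=q\Kc$. Let $\bD^0_n$ be a $d\times\codim B_n$ matrix over $\FF$ with left null space $B_n$. Draw the $\bE_{n,k}\in\FF^{p\times q}$ independently and uniformly.

Consider~\eqref{eq:dual} with $\bD^0_n$ in place of $\bD_n$ and with unknowns $\bZ_k\in\FF^{q\times d}$. Fix a nonzero $\bZ=(\bZ_k)_k$ that satisfies the first group of equations. Let $Y_n$ be the span of the rows of all $\bZ_k$ with $k\in\Sc_n$. Then $Y_n\subseteq B_n$, and $s=\sum_n\dim Y_n\ge1$. The $p$ rows of $\sum_{k\in\Sc_n}\bE_{n,k}\bZ_k$ are uniform in $Y_n$, independently over the rows and over $n$. So $\bZ$ satisfies the second group with probability $|\FF|^{-ps}$.

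The rows of $\bZ_k$ lie in $Y_{\Cc_k}$. Hence the number of $\bZ$ that produce a given list $(Y_n)_n$ is at most
\[
|\FF|^{q\sum_k\dim Y_{\Cc_k}}\le|\FF|^{q\Lambda(\Bc)s}.
\]
Each list therefore contributes at most $|\FF|^{-q(\Csf-\Lambda(\Bc))}$ to the expected number of nonzero solutions. The number of lists is finite and independent of $q$, so the expectation is below $1$ for large $q$. Fix $\bE$ for which the system has no nonzero solution over $\FF$. Being linear, it has none over $\Fbar$ either.

The matrix $\bI_{\ell/d}\otimes\bD_n^0$ has $\ell$ rows and at most $\ell\beta(\Bc)\le p$ columns. Pad it with zero columns to obtain $\bD_n$. The system~\eqref{eq:dual} for $(\bD,\bE)$ splits into $\ell/d$ copies of the system above, so this pair is regular. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:plusone}}
Let $\mathcal A\subseteq\FF_\asf^M$ be the set of tasks solvable with $p$ transmissions per worker. Let $\mathcal A'$ be the set of tasks not solvable with $p+1$. Denote their densities by $\delta$ and $\delta'$. We must show that $\delta'\to0$.

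\emph{Step 1: $\delta$ is bounded away from zero.} Some $M\times M$ minor of the Jacobian of $\mu$ is a nonzero polynomial, of degree at most $M$. By the Schwartz--Zippel lemma~\cite{schwartz}, it is nonzero on at least $(1-M/\asf)\asf^P$ points of $\FF_\asf^P$.

Fix a task $\bF$, and fix the $P-M$ variables that do not index the columns of the minor. The points of $\mu^{-1}(\bF)$ where the minor is nonzero are then nonsingular, hence isolated, solutions of $M$ equations of degree at most $2$ in $M$ unknowns. By B\'ezout's inequality~\cite{heintz}, there are at most $2^M$ of them. So each task has at most $2^M\asf^{P-M}$ preimages at which the minor is nonzero, and
\[
\delta\ge2^{-M}(1-M/\asf).
\]

\emph{Step 2: a rank-one correction.} Let $\mathbf u\in\FF_\asf^{\ell\times1}$ and $\mathbf v=[\mathbf v_1,\ldots,\mathbf v_\Ksf]$, with $\mathbf v_k\in\FF_\asf^{1\times q}$. The task $\mathbf u\mathbf v$ needs only one transmission per worker. Indeed, allot each dataset to one worker that stores it, and let each worker send the sum of $\mathbf v_k\bW_k$ over its allotted datasets. Therefore $\bF\in\mathcal A$ implies $\bF+\mathbf u\mathbf v\notin\mathcal A'$.

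We finish with the standard expander mixing argument. Let $\bF,\mathbf u,\mathbf v$ be independent and uniform, and let $\psi$ be a nontrivial additive character of $\FF_\asf$. The characters of the task space are $\bF\mapsto\psi(\operatorname{tr}(\bZ\bF))$, for $\bZ\in\FF_\asf^{q\Ksf\times\ell}$. They satisfy
\[
\mathbb E\,\psi(\operatorname{tr}(\bZ\mathbf u\mathbf v))=\Pr\{\bZ\mathbf u=\mathbf 0\}=\asf^{-\operatorname{rank}\bZ}.
\]
Expand the indicators of $\mathcal A$ and $\mathcal A'$ in these characters. Separating the term $\bZ=\mathbf 0$ and applying Cauchy--Schwarz and Parseval to the rest, we get
\[
0=\Pr\{\bF\in\mathcal A,\ \bF+\mathbf u\mathbf v\in\mathcal A'\}
=\sum_{\bZ}\overline{\widehat{1_{\mathcal A}}(\bZ)}\,\widehat{1_{\mathcal A'}}(\bZ)\,\asf^{-\operatorname{rank}\bZ}
\ge\delta\delta'-\frac{\sqrt{\delta\delta'}}{\asf}.
\]
Thus $\delta'\le1/(\asf^2\delta)$, which tends to $0$ by Step~1. \hfill$\square$

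\section{Converse Bound for Theorem~\ref{thm:exact}}\label{sec:conv}
We use the fiber dimension theorem~\cite[Ch.~1, Sec.~6.3]{shaf} in the following form. Every nonempty fiber of a polynomial map $\Fbar^{P}\to\Fbar^{M}$ has dimension at least $P-M$. If the image is Zariski dense, then some nonempty fiber has dimension exactly $P-M$.

\begin{lem}\label{lem:conv}
If $(\ell,p,q)$ is feasible, then there is an arrangement $\Bc$ with $d=\ell$ such that $\codim B_n\le p$ for all $n$ and $\Lambda(\Bc)\le p/q$.
\end{lem}

\begin{proof}
Suppose that a nonzero polynomial vanishes on the image of $\mu$. By the Schwartz--Zippel lemma, a random task is then solvable with probability $O(1/\asf)$, contrary to feasibility. So the image is dense, and we can pick $(\bD,\bE)$ in a fiber of dimension $P-M$. Its entries lie in a finite field $\FF$. Let $B_n\subseteq\FF^\ell$ be the left null space of $\bD_n$, so that $\codim B_n\le p$.

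Take any subspaces $Y_n\subseteq B_n$. The pairs $(\bD',\bE')$ over $\Fbar$ with $Y_n\bD'_n=0$ for all $n$ form a linear space of dimension $P-p\sum_n\dim Y_n$, which contains $(\bD,\bE)$. By~\eqref{eq:fact}, $\mu$ maps this space into the space of tasks $\bF'$ with $Y_{\Cc_k}\bF'_k=0$ for all $k$. The latter has dimension $M-q\sum_k\dim Y_{\Cc_k}$.

The fiber of this restricted map through $(\bD,\bE)$ is contained in the chosen fiber of $\mu$. Therefore
\[
\Big(P-p\sum_n\dim Y_n\Big)-\Big(M-q\sum_k\dim Y_{\Cc_k}\Big)\le P-M.
\]
This gives $q\sum_k\dim Y_{\Cc_k}\le p\sum_n\dim Y_n$, as required.
\end{proof}

If $\ell/q=\Kc$, this arrangement also has $\Kc\beta(\Bc)\le p/q$. This proves ``$\ge$'' in~\eqref{eq:exact} and completes the proof of Theorem~\ref{thm:exact}.

Two choices of subspaces give explicit consequences for every feasible triple, including those with $q=1$. Let $\Csf=p/q$, fix a nonempty set $\Tc$, and put $Y_n=0$ for $n\notin\Tc$.
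\begin{itemize}
\item If $\Csf|\Tc|<\Kc$, then $B_\Tc\ne0$. Taking $Y_n=B_\Tc$ for $n\in\Tc$ gives $|\Qc(\Tc)|\le\Csf|\Tc|$. This is the converse in Theorem~\ref{thm:old}.
\item If $\Csf<\Kc$, take any $Y_n\subseteq B_n$ of dimension $\ell-p$ for $n\in\Tc$. Then $\dim Y_{\Cc_k}\ge(\ell-r_kp)^+$ for $k\in\Qc(\Tc)$, which gives~\eqref{eq:cnt}.
\end{itemize}
Since $\Ccnt\le\Kc$, we conclude that
\begin{equation}\label{eq:lower}
p/q\ge\Ccnt\quad\text{for every feasible triple with }\ell/q=\Kc.
\end{equation}

\section{Proof of Theorem~\ref{thm:finite}: Bounded Subpacketization}
\subsection{Reduction to a rank test}
\begin{lem}\label{lem:descent}
Let $(\ell,p,q)$ be a triple and let $M=\ell q\Ksf$. If $(g\ell,gp,gq)$ has a regular pair for some $g\ge M$, then so does $(M\ell,Mp,Mq)$.
\end{lem}

We apply the lemma to the triples $(b\Kc,j,b)$, for which $M=b^2\Kc\Ksf$. Call an integer $j\ge1$ \emph{good} if $(Mb\Kc,Mj,Mb)$ has a regular pair. If $j/b>\Copt$, then $j$ is good by Theorem~\ref{thm:exact} and Lemmas~\ref{lem:regular} and~\ref{lem:descent}. If $j$ is good, then $j/b\ge\Copt$ by~\eqref{eq:regimplies}. So the least good integer $j^\star$ satisfies
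\[
(j^\star-1)/b\le\Copt\le j^\star/b.
\]
By Lemma~\ref{lem:plusone}, $(Mb\Kc,Mj^\star+1,Mb)$ is feasible. It uses $Mb=b^3\Kc\Ksf$ pieces and has cost at most $\Copt+2/b$.

The zero arrangement gives $\Copt\le\Kc$, so $j^\star\le b\Kc+1$. For $j=1,\ldots,b\Kc+1$, draw a uniformly random pair for $(Mb\Kc,Mj,Mb)$ over the smallest field with at least $3M^3$ elements. Solve~\eqref{eq:dual}, which has $M^3$ unknowns, by Gaussian elimination. Output $[(j-1)/b,\,j/b]$ for the first $j$ whose pair is regular. No $j<j^\star$ passes this test, and $j^\star$ passes with probability at least $2/3$ by the Schwartz--Zippel lemma. This proves Theorem~\ref{thm:finite}.

\subsection{Proof of Lemma~\ref{lem:descent}}
The system~\eqref{eq:dual} makes sense when the two factors are scaled differently. For $u,v\ge1$, let $\bD_n$ have size $u\ell\times up$, let $\bE_{n,k}$ have size $vp\times vq$, and let $\bZ_k$ have size $vq\times u\ell$. There are $uvM$ unknowns. Let $\nu(u,v)$ be the least dimension of the solution space, over all such $\bD,\bE$ with entries in $\Fbar$. We know that $\nu(g,g)=0$, and we must show that $\nu(M,M)=0$.

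\emph{Step 1: $uv$ divides $\nu(u,v)$.} Cut $\bD_n$, $\bE_{n,k}$ and $\bZ_k$ into blocks of sizes $u\times u$, $v\times v$ and $v\times u$, respectively. The coefficient matrix of~\eqref{eq:dual} then consists of $uv\times uv$ blocks of the forms $\bX\otimes\bI_v$, $\bI_u\otimes\bX'$ and $\mathbf 0$. Here $\bX$ is a transposed block of $\bD$, and $\bX'$ is a block of $\bE$. Its maximum rank is the size of the largest minor that is a nonzero polynomial, so it is the same over every extension of $\Fbar$.

Let $\Omega=\Fbar(\alpha_1,\ldots,\alpha_u,\alpha'_1,\ldots,\alpha'_v,x,y)$ be a field of rational functions, and let $\mathbb L=\Fbar(\alpha,\alpha',x^u,y^v)\subseteq\Omega$. The group $G=\mathbb Z_u\times\mathbb Z_v$ acts on $\mathbb L$ by cyclically shifting the $\alpha_i$ and the $\alpha'_j$. For $c\in\mathbb L$, put $\langle c\rangle=\diag(\pi c)_{\pi\in G}$. Let $\boldsymbol\Pi_u$ and $\boldsymbol\Pi_v$ be the cyclic shift matrices, and define
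\[
\Delta=\Big\{\sum_{i=0}^{u-1}\sum_{j=0}^{v-1}\langle c_{ij}\rangle\,x^iy^j\,(\boldsymbol\Pi_u^i\otimes\boldsymbol\Pi_v^j):\ c_{ij}\in\mathbb L\Big\}.
\]
Conjugation by a shift matrix takes $\langle c\rangle$ to $\langle\pi c\rangle$ for some $\pi\in G$. Hence $\Delta$ is a finite-dimensional algebra over the fixed field $\mathbb L^G$.

After multiplication by a nonzero scalar in $\mathbb L^G$ to clear denominators, an element of $\Delta$ is a polynomial in $x,y$. Each of its matrix coefficients has the form $\langle c\rangle(\boldsymbol\Pi_u^i\otimes\boldsymbol\Pi_v^j)$, so it is zero or invertible. Comparing lexicographically leading terms shows that $\Delta$ has no zero divisors. Being finite-dimensional, it is a division ring. By block Gaussian elimination, every matrix with blocks in $\Delta$ has rank divisible by $uv$.

The matrices $\diag(\alpha_1,\ldots,\alpha_u)^i(x\boldsymbol\Pi_u)^j$, for $0\le i,j<u$, form a basis of $\Omega^{u\times u}$ by the Vandermonde determinant. Every $\Fbar$-linear combination $\bX$ of them satisfies $\bX\otimes\bI_v\in\Delta$. The analogous statement holds for $\bX'$. Write a largest nonzero minor as a polynomial in the coordinates of all the blocks in these bases. Since $\Fbar$ is infinite, this polynomial is nonzero at some point with coordinates in $\Fbar$. So the maximum rank is attained with all blocks in $\Delta$, which proves Step~1.

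\emph{Step 2: if $u\ge M$ and $\nu(u+1,v)=0$, then $\nu(u,v)=0$.} Take a system of scale $(u+1,v)$ with only the zero solution. Delete the last $\ell$ rows of each $\bD_n$ and the last $\ell$ columns of each $\bZ_k$. The new system still has only the zero solution, because any solution extends by zero columns.

Split the columns of each $\bD_n$ into $u+1$ groups of $p$. Dropping the $i$th group from every $\bD_n$ gives a system of scale $(u,v)$. Let $V_i$ be its solution space. Suppose that $\sum_i z_i=0$ with $z_i\in V_i$. Every $z_{i'}$ with $i'\ne i$ satisfies the equations of the $i$th group, so $z_i$ does too, and thus $z_i=0$. Hence the sum of the $V_i$ is direct, and
\[
\nu(u,v)\le\frac{uvM}{u+1}<uv.
\]
By Step~1, $\nu(u,v)=0$.

The same argument lowers $v$. In that case, we delete the last $q$ columns of each $\bE_{n,k}$ and the last $q$ rows of each $\bZ_k$, and split the rows of each $\bE_{n,k}$ into groups of $p$. Starting from $(g,g)$, we reach $\nu(M,M)=0$. \hfill$\square$

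\section{Explicit Bounds for Integer and Fractional Communication Costs}
\subsection{Proof of Theorem~\ref{thm:two}}
The lower bounds follow from~\eqref{eq:lower}. For the upper bounds, we show that every triple with $\ell/q=\Kc$ and $p/q\ge\Cthr$ is feasible.

Call dataset $k$ \emph{scarce} if $r_kp<\ell$. By~\eqref{eq:thr} and Hall's marriage theorem, the pieces of the scarce datasets can be matched to distinct transmissions of workers that store them. Each transmission corresponds to one column of some $\bD_n$. For a matched transmission, let this column be the column of $\bF$ that belongs to its piece. Draw all other columns independently and uniformly. All entries of all the $\bD_n$ are then independent and uniform.

Give each piece of a scarce dataset the coefficient $1$ in its matched transmission and $0$ elsewhere. This satisfies~\eqref{eq:fact} for scarce $k$. For any other $k$, the $\ell\times r_kp$ matrix $[\bD_n]_{n\in\Cc_k}$ has rank $\ell$ with high probability. So~\eqref{eq:fact} can be solved linearly for the $\bE_{n,k}$, as in~\cite{dutta,jahani}. This proves $\Copt\le\Cthr$ and, with $q=1$, $\Cint\le\lceil\Cthr\rceil$.

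Finally, let $\Csf=\Ccnt$. If $2r_k\Csf<\Kc$, then $\eta_k(\Csf)\ge1-r_k\Csf/\Kc>1/2$. By~\eqref{eq:cnt}, each $\Qc(\Tc)$ contains at most $2\Csf|\Tc|$ such datasets. So~\eqref{eq:thr} holds at cost $2\Csf$, and $\Cthr\le2\Ccnt$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:overlap}(a) and (b)}
If $\Ccnt=\Kc$, then $\Copt=\Ccnt$ by Theorem~\ref{thm:two}. Otherwise, fix a rational $\Csf\in(\Ccnt,\Kc)$. Write $\eta_k=\eta_k(\Csf)$ and $\eta=\max_k\eta_k$. By~\eqref{eq:cnt} and the max-flow min-cut theorem, there are weights $w_{n,k}\in[0,1]$ such that
\begin{equation}\label{eq:weights}
\sum_{n\in\Cc_k}w_{n,k}=1\quad(k\in[\Ksf]),\qquad
\sum_{k\in\Sc_n}w_{n,k}\eta_k\le\Csf\quad(n\in[\Nsf]).
\end{equation}

\emph{Step 1: a random arrangement.} Choose $d$ such that $e=(1-\Csf/\Kc)d$ is an integer. Let $B_1,\ldots,B_\Nsf$ be independent uniform $e$-dimensional subspaces of $\FF_\asf^d$, so that $\Kc\beta(\Bc)=\Csf$. With high probability, each $B_{\Cc_k}$ has dimension $h_k=(d-r_k(d-e))^+=\eta_ke$.

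We claim that, with high probability, the following also holds. For every $n$ and every subspace $Y\subseteq B_n$ of dimension $s$, where $0<s<e$, the numbers $s_k=\dim(Y\cap B_{\Cc_k})$ satisfy
\begin{equation}\label{eq:schubert}
\sum_{k\in\Sc_n}s_k(e-s-h_k+s_k)\le\lambda s(e-s).
\end{equation}

Condition on $B_n$, and fix $Y$ and the values $s_k$. Let $\mathcal E_k$ be the event that $B_{\Cc_k}$ has dimension $h_k$ and meets $Y$ in dimension $s_k$. Given its dimension, $B_{\Cc_k}$ is a uniform subspace of $B_n$, since its law is invariant under the invertible maps that preserve $B_n$. Counting with the Gaussian binomials $\binom{i}{j}_\asf=\Theta(\asf^{j(i-j)})$ gives
\[
\Pr\{\mathcal E_k\}\le
\asf^{(s-s_k)(h_k-s_k)}\binom{s}{s_k}_{\!\asf}\binom{e-s}{h_k-s_k}_{\!\asf}\Big/\binom{e}{h_k}_{\!\asf}
=O\big(\asf^{-s_k(e-s-h_k+s_k)}\big).
\]
Finner's inequality~\cite{finner} states that if events $\mathcal E_k$ are determined by independent random variables, and each variable affects at most $\lambda$ of them, then $\Pr\{\bigcap_k\mathcal E_k\}\le\prod_k\Pr\{\mathcal E_k\}^{1/\lambda}$. It applies here because $B_{n'}$, for $n'\ne n$, affects only the events with $k\in\Sc_n\cap\Sc_{n'}$.

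There are $O(\asf^{s(e-s)})$ choices of $Y$. So for each tuple $(n,s,(s_k)_k)$ that violates~\eqref{eq:schubert}, the probability that some $Y$ realizes all the events $\mathcal E_k$ tends to $0$. The number of tuples does not depend on $\asf$, and the claim follows. Fix an arrangement with both properties.

\emph{Step 2: one worker.} For $n$ and $Y$ as above, put
\[
\gamma=\frac se,\qquad\sigma_k=\frac{s_k}{s},\qquad\tau_k=\frac{h_k-s_k}{e-s},\qquad
\bar\sigma=\sum_{k\in\Sc_n}w_{n,k}\sigma_k,\qquad\bar\tau=\sum_{k\in\Sc_n}w_{n,k}\tau_k.
\]
Then $\sigma_k,\tau_k\in[0,1]$ and $\eta_k=\gamma\sigma_k+(1-\gamma)\tau_k$. Inequality~\eqref{eq:schubert} reads $\sum_{k\in\Sc_n}\sigma_k(1-\tau_k)\le\lambda$. Since $w_{n,k}\le1$, it implies
\begin{equation}\label{eq:local}
\bar\sigma\le\lambda+\sum_{k\in\Sc_n}w_{n,k}\sigma_k\tau_k.
\end{equation}

Suppose that $\bar\sigma>\Csf$. By~\eqref{eq:weights}, $\gamma\bar\sigma+(1-\gamma)\bar\tau\le\Csf$, so $\bar\tau<\Csf<\bar\sigma$. Using $\sigma_k\tau_k\le\tau_k$ in~\eqref{eq:local} gives $\bar\sigma\le\Csf+\lambda$. We also have
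\[
\sigma_k\tau_k\le\sigma_k\tau_k+\gamma(1-\gamma)(\sigma_k-\tau_k)^2
=\eta_k\big((1-\gamma)\sigma_k+\gamma\tau_k\big).
\]
Hence the sum in~\eqref{eq:local} is at most $\eta((1-\gamma)\bar\sigma+\gamma\bar\tau)\le\eta\bar\sigma$, and so $(1-\eta)\bar\sigma\le\lambda$.

Under the hypothesis of (b), we have $\Ccnt\le\Kc/r$, because every $\eta_k$ vanishes at that cost. Since each $\eta_k$ is nonincreasing in the cost,
\[
(1-\eta)\Csf\ge\frac{(r-1)\Ccnt}{\Kc-\Ccnt}\cdot\Ccnt\ge\lambda.
\]
Together with $(1-\eta)\bar\sigma\le\lambda$, this contradicts $\bar\sigma>\Csf$.

Put $\Csf'=\Csf+\lambda$ in case (a) and $\Csf'=\Csf$ in case (b). We have shown that
\begin{equation}\label{eq:perworker}
\sum_{k\in\Sc_n}w_{n,k}\dim(Y\cap B_{\Cc_k})\le\Csf'\dim Y.
\end{equation}
This also holds for $Y=0$, and for $Y=B_n$ by~\eqref{eq:weights}.

\emph{Step 3: all workers.} For any subspaces $Y_n\subseteq B_n$, \eqref{eq:weights} and~\eqref{eq:perworker} give
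\[
\sum_k\dim Y_{\Cc_k}\le\sum_n\sum_{k\in\Sc_n}w_{n,k}\dim(Y_n\cap B_{\Cc_k})\le\Csf'\sum_n\dim Y_n.
\]
Thus $\Lambda(\Bc)\le\Csf'$, and $\Copt\le\Csf'$ by Theorem~\ref{thm:exact}. Letting $\Csf$ decrease to $\Ccnt$ and using~\eqref{eq:lower} proves (a) and (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:overlap}(c)}
Let $c=\lceil\Ccnt\rceil$ and $\chi=(\lambda-1)(R-1)+1$. Since $\Cint\le\Kc$ by Theorem~\ref{thm:two}, we may assume that $c<\Kc$. By Lemma~\ref{lem:plusone}, it suffices to find a regular pair for $(\Kc,c+\chi,1)$.

Write $\eta_k=\eta_k(c)$. Weights as in~\eqref{eq:weights} exist with $\Csf=c$. We use the rounding theorem of Lenstra, Shmoys and Tardos~\cite{lst}: if jobs of size at most $1$ can be split among their permitted machines with loads at most $c$, then they can be assigned whole with loads at most $c+1$. So $[\Ksf]$ has a partition into sets $\Oc_n\subseteq\Sc_n$ with $\sum_{k\in\Oc_n}\eta_k\le c+1$.

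A dataset in $\Oc_n$ has a worker other than $n$ in common with at most $\chi-1$ other datasets of $\Oc_n$. Greedy coloring therefore splits $\Oc_n$ into at most $\chi$ classes, within each of which the sets $\Cc_k\setminus\{n\}$ are pairwise disjoint.

Reserve $c_\Oc=\lceil\sum_{k\in\Oc}\eta_k\rceil$ transmissions of worker $n$ for each of its classes $\Oc$. Their total is an integer less than $c+1+\chi$, so it is at most $c+\chi$. These transmissions involve only the datasets in $\Oc$. Their coefficients form a Vandermonde matrix, in which any $c_\Oc$ columns are independent. All other encoding coefficients are zero. With this $\bE$, the system~\eqref{eq:dual} splits into one subsystem per class.

Fix a class $\Oc\subseteq\Oc_n$. Put $e=\Kc-c$ and $h_k=\eta_ke=(\Kc-r_kc)^+$. Lay intervals $\mathcal J_k\subseteq[e]$ of lengths $h_k$, for $k\in\Oc$, one after another cyclically modulo $e$. Each coordinate then lies in at most $c_\Oc$ intervals.

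Let $\bD_n$ contain the last $c$ unit vectors as columns. For each $k\in\Oc$, distribute the unit vectors indexed by $[e]\setminus\mathcal J_k$ among the columns of the $\bD_{n'}$ with $n'\in\Cc_k\setminus\{n\}$. This is possible because $e-h_k\le(r_k-1)c$ and these sets of workers are disjoint. The first group of equations in~\eqref{eq:dual} now forces the row vector $\bZ_k$ to be supported on $\mathcal J_k$. The second group, read one coordinate at a time, involves at most $c_\Oc$ Vandermonde columns. It forces $\bZ_k=\mathbf 0$ for all $k\in\Oc$.

Thus, for each class, the choices of $\bD$ for which its subsystem has only the zero solution form a nonempty Zariski open set. Finitely many such sets have a common point over $\Fbar$, which gives a regular pair. \hfill$\square$

\section{Conclusions}
For linear coding and i.i.d.\ uniform tasks, we determined the optimal fractional communication cost under every data assignment, closing the gap left in~\cite{zhang} for fractional costs. For integer costs, we determined the optimum within a factor of two for every assignment, and within an additive $2$ when any two workers share at most one dataset.

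The exact integer cost remains open. The factor-two scheme needs only a matching and linear algebra, but the optimal fractional scheme is an existence result, and we do not know how to find its coding matrices efficiently.

\end{document}
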